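# AMITE as an Exact Certificate: Expansions of Order Quadratic in the Width Identify Reduced ReLU Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytically modified integral transform expansion (AMITE) of Sanchirico, Jiao and Nataraj replaces ReLU by an explicit polynomial of degree $2M$. It has been used to test two networks for equivalence by comparing the coefficients of their expansions. We ask whether equal coefficients prove anything exact about the ReLU networks themselves.

Call a network reduced if every hidden neuron has nonzero incoming and outgoing weights, and no two neurons of a layer have the same incoming weights and bias up to sign. For reduced networks of width at most $N_H$ and any depth, we prove that the coefficients determine the architecture, weights and biases once $M\ge 63N_H^2$. The only ambiguities are permutations and certain sign flips, and both preserve the ReLU output. This fails when $M<N_H$. The main tool is a degree inequality of Newman–Slater type, derived from the exact error formula of AMITE.

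Two case studies follow. The first treats exact testing, including unreduced networks without constant neurons when $M$ is quadratic in the total number of neurons. The second bounds the output error by a constant times the coefficient error, on compact sets of reduced networks, when $M$ also grows linearly with depth.

**Index Terms.** Neural networks, equivalence, identifiability, polynomial, Wronskian.

## I. Introduction

When the activation of a neural network is replaced by a polynomial, the whole network becomes a finite list of coefficients. Sanchirico, Jiao and Nataraj [1] use this to check an implemented network against its design. They expand both networks with AMITE and accept the implementation if the two lists agree.

Such a test is sound if agreement implies that the original networks compute the same function. Approximation alone does not give this. On $(-V,V)$, the AMITE polynomial for ReLU has an error of order $V/M$ at the origin, and a defect might lie entirely in the part that the expansion discards. We therefore ask: *does some finite order $M$ make the test exactly sound, and how large must it be?*

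The question concerns the identifiability of networks with polynomial activations. Existing results fall into three groups.

The first group treats monomials. Newman and Slater [2] proved that the $r$-th powers of $N\ge2$ nonzero, pairwise nonproportional polynomials are linearly independent when $r>N(N-2)$. Identifiability of monomial networks is developed in [3], [4].

The second group treats generic polynomials. Shahverdi, Marchetti and Kohn [5] proved finite identifiability for generic weights. Kohn, Marchetti, Massarenti and Mella [6] conjectured a Newman–Slater theorem for generic activations, and proved a version whose threshold depends on the degrees of the inputs. Chang and Hendi [7] characterized the identifiable bias-free networks for a Zariski-open set of activations. These results do not say whether a given activation belongs to the good set. For each $M$, the AMITE polynomial is a single polynomial up to scaling, and all its odd coefficients beyond the first vanish.

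The third group consists of activations built from a high power, such as $f(v)^\ell$, so that [2] applies directly [6]. The AMITE polynomial has no zero of multiplicity above three (see the Appendix).

**Table I. Polynomial activations covered by identifiability results**

| Activation | Explicit | Not a monomial | A prescribed expansion of ReLU |
|---|:-:|:-:|:-:|
| Monomial [2]–[4] | Y | | |
| Generic [5]–[7] | | Y | |
| Built from a power [6] | Y | Y | |
| AMITE (this paper) | Y | Y | Y |

Our approach uses the exact error formula of AMITE. The error consists of an oscillating Fourier tail and a Taylor remainder. The remainder vanishes to high order at the origin, so it can play the role of the high power in [2]. The tail distinguishes one neuron from another.

The contributions are as follows.

- **A degree inequality.** Cancellation among $N$ AMITE neurons, with nonconstant polynomial inputs that are distinct up to sign, lowers the degree by at most $14N^2$ times the largest input degree (Theorem 1). Such neurons are linearly independent for $M\ge7N^2$. This is the same order in $N$ as the Newman–Slater bound.
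- **Exact equivalence testing.** For $M\ge63N_H^2$, we describe all pairs of reduced networks of width at most $N_H$ that have equal coefficients (Theorem 2). The bound does not depend on depth, input dimension, $V$ or the size of the weights. The condition $M\ge N_H$ is necessary (Proposition 1). For unreduced networks without constant neurons, $M\ge7N^2$ gives soundness, where $N$ counts the hidden neurons of both networks (Theorem 3).
- **Testing with a tolerance.** For $N_L$ hidden layers and $M\ge9\max(N_L,7)N_H^2$, the coefficient map has an injective derivative at every reduced network. On compact sets of reduced networks, the output error is then at most a constant times the coefficient error (Theorem 4).

**Organization of the paper.** Section II fixes notation. Section III proves the degree inequality, and Section IV gives its first consequences. Sections V and VI contain the case studies. Section VII discusses related work, and Section VIII concludes.

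## II. Definitions and Problem Formulation

Fix $M\ge1$ and $V>0$. Put $n=2M$ and $\sigma=((2M+2)!)^{1/(2M+2)}/V$. The AMITE polynomial for ReLU [1] is

$$
\varphi(v)=\frac v2+\varphi_e(v),\qquad
\varphi_e(v)=\frac{P(\sigma v)}{\pi\sigma},\qquad
P(v)=\sum_{m=0}^{M}\frac{(-1)^{m+1}v^{2m}}{(2m)!\,(2m-1)}. \tag{1}
$$

We call a function $\psi:\mathbb R\to\mathbb R$ a *rectifier* if

$$\psi(v)-\psi(-v)=v. \tag{2}$$

Equivalently, $\psi_e(v)=\psi(v)-v/2$ is even. ReLU, softplus, GELU, SiLU and $\varphi$ are all rectifiers.

A feed-forward neural network (FFNN) with $N_I$ inputs and $N_L\ge1$ nonempty hidden layers has real parameters $\beta=\{W^{\{l\}},b^{\{l\}}\}_{l=0}^{N_L}$. With activation $\psi$ it computes

$$
z^{\{0\}}=x,\qquad v^{\{l\}}=W^{\{l-1\}}z^{\{l-1\}}+b^{\{l-1\}},\qquad z^{\{l\}}=\psi(v^{\{l\}}).
$$

Its output is $y(\psi,\beta,x)=v^{\{N_L+1\}}$. Its *width* is the size of its largest hidden layer. Networks being compared have the same numbers of inputs and outputs. The activation is $\varphi$ unless another is named.

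The network is *reduced* if:

- **(R1)** every hidden neuron has a nonzero incoming weight;
- **(R2)** every hidden neuron has a nonzero outgoing weight;
- **(R3)** for each hidden layer $l$, no two rows of $(W^{\{l-1\}}\ \ b^{\{l-1\}})$ are equal or opposite.

Let $\Psi(\beta)$ be the list of monomial coefficients of $y(\varphi,\beta,x)$, with no truncation between layers. For one hidden layer, this is the list used in [1]. The problem is to decide when $\Psi(\beta)=\Psi(\tilde\beta)$ forces $y(\mathrm{relu},\beta,\cdot)=y(\mathrm{relu},\tilde\beta,\cdot)$.

Degrees are total degrees, with the convention $\deg0=0$. Real polynomials $q_1,\dots,q_k$ in $x$ are *admissible* if each is nonconstant and $q_a\ne\pm q_j$ for $a\ne j$.

## III. Development of the Degree Inequality

We seek the following bound on cancellation. The terms containing $\varphi_e'$ are needed only in Section VI.

**Theorem 1.** *Let $q_1,\dots,q_k$ be admissible, where $1\le k\le N$, and let $d=\max_j\deg q_j$. Let $c_j$ be real numbers and $h_j$ real polynomials of degree at most $s$, with $(c_j,h_j)\ne(0,0)$ for every $j$. Then*

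$$S=\sum_{j=1}^k\big[c_j\varphi_e(q_j)+h_j\varphi_e'(q_j)\big]$$

*satisfies*

$$\deg S\ \ge\ (n-14N^2+3N)\,d-4Ns. \tag{3}$$

### A. General Technique

We place the terms of $S$ and the terms of their exact errors in one space of dimension at most $4N$. Its Wronskian is a rational function times an exponential. We bound the degree of that rational function from above by its growth, and from below by counting its zeros and poles.

We first make four reductions.

1. The right side of (3) decreases with $N$, so we may take $k=N$.
2. Restriction to a generic line through the origin preserves the degrees and the nonvanishing of finitely many polynomials. So we may take $x$ to be a single variable.
3. After rescaling $q_j$, $c_j$ and $h_j$, we may replace $\varphi_e$ by $P$.
4. Since $P$ is even, replacing $(q_j,h_j)$ by $(-q_j,-h_j)$ does not change $S$. So we may assume that every $q_j$ has a positive leading coefficient.

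Write $d_j=\deg q_j$, numbered so that $d_1=d$, and put $D=\sum_jd_j\le Nd$. We work on a ray $x>x_*$ on which every $q_j$ is positive.

### B. The Exact Error as a Linear Relation

For $v>0$, define the Fourier tails

$$E_\pm(v)=\int_1^\infty\frac{e^{\pm i\xi v}}{\xi^2}\,d\xi .$$

In scaled form, the exact error formula of [1] is

$$P(v)=\frac\pi2v+\frac{E_+(v)+E_-(v)}2-\Upsilon(v), \tag{4}$$

where $\Upsilon$ is entire and vanishes to order $n+2$ at $0$. The Appendix derives (4) and the following facts:

$$vE_\pm'(v)-E_\pm(v)=-e^{\pm iv}, \tag{5}$$

$$E_\pm(v)=\pm\frac{ie^{\pm iv}}v+O(v^{-2}),\qquad E_\pm'(v)=-\frac{e^{\pm iv}}v+O(v^{-2})\qquad(v\to+\infty), \tag{6}$$

$$E_\pm(v)\pm iv\log v\ \text{ extends to an entire function.} \tag{7}$$

Moreover, each derivative of $E_\pm$ is bounded as $v\to+\infty$.

For a function $Y$, put

$$\Lambda_jY=c_jY(q_j)+h_jY'(q_j).$$

Let $\ell_j=c_jq_j+h_j$, which is $\Lambda_j$ applied to $Y(v)=v$. Define the complex vector spaces

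$$\mathcal U=\operatorname{span}_j\{\ell_j,\Lambda_jP\},\qquad
\mathcal V=\mathcal U+\operatorname{span}_j\{\Lambda_jE_+,\Lambda_jE_-\}.$$

Then $\dim\mathcal V\le4N$. By (4), every $\Lambda_j\Upsilon$ lies in $\mathcal V$.

### C. Form of the Wronskian

Since $S=\sum_j\Lambda_jP$, the space $\mathcal U$ is spanned by

$$\ell_1,\dots,\ell_N,\quad S,\quad\Lambda_2P,\dots,\Lambda_NP. \tag{8}$$

Choose a basis of $\mathcal U$ from this list, and extend it to a basis of $\mathcal V$ with some of the $\Lambda_jE_\pm$. Let $\mathrm{Wr}$ be the Wronskian of this basis, with the $m$-th derivatives in row $m\ge0$. The basis functions are analytic and linearly independent, so $\mathrm{Wr}\not\equiv0$.

Put $u_j^\pm=E_\pm(q_j)/q_j$. By (5),

$$\Lambda_jE_\pm=u_j^\pm\ell_j-\frac{h_j}{q_j}e^{\pm iq_j},\qquad
(u_j^\pm)'=-\frac{q_j'}{q_j^2}e^{\pm iq_j}.$$

Repeated differentiation gives

$$(\Lambda_jE_\pm)^{(m)}=u_j^\pm\,\ell_j^{(m)}+\rho_{j,m}^\pm\,e^{\pm iq_j}$$

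with rational functions $\rho^\pm_{j,m}$.

Since $\ell_j\in\mathcal U$, the column $(\ell_j^{(m)})_m$ is a combination of the polynomial columns. Column operations therefore remove the terms containing $u_j^\pm$. Factoring the exponential out of each remaining tail column gives

$$\mathrm{Wr}(x)=e^{i\theta(x)}r(x), \tag{9}$$

where $\theta$ is a real polynomial and $r$ is a nonzero rational function.

Let $\deg r$ denote the degree of its numerator minus the degree of its denominator.

### D. Growth at Infinity

On the ray we have $|r|=|\mathrm{Wr}|$. The polynomials in (8), and all their derivatives, have degrees at most $d+s$, $\deg S$ and $nd_j+s$, respectively. These bounds are nonnegative, so their sum over the chosen basis is at most their sum over the whole list.

For the tails, the chain rule gives $(\Lambda_jE_\pm)^{(m)}=O(x^{s+md})$. Each term of the determinant contains at most $2N$ tail entries. They lie in distinct rows $m\le4N-1$, so their row indices sum to at most

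$$2N+(2N+1)+\dots+(4N-1)=6N^2-N.$$

Adding the exponents gives

$$\deg r\le\deg S+n(D-d)+6N^2d+4Ns. \tag{10}$$

### E. Independence of the Remainders

Fix $x_0\in\mathbb C$, and let $J=\{j:q_j(x_0)=0\}$. We show that the functions $\Lambda_j\Upsilon$, $j\in J$, are linearly independent.

Consider the phases $0$ and $\pm q_j$, $j\in J$. They are distinct real polynomials, and all of them vanish at $x_0$. Hence the difference of any two is nonconstant.

Suppose that $\sum_{j\in J}\lambda_j\Lambda_j\Upsilon=0$, with the $\lambda_j$ not all zero. By (4), there is a polynomial $g$ such that

$$g+\sum_{j\in J}\lambda_j(\Lambda_jE_++\Lambda_jE_-)=0. \tag{11}$$

Since $c_j$ and $h_j$ are real, $|\pm ic_j-h_j|^2=c_j^2+h_j^2$ on the ray. So (6) gives

$$\Lambda_jE_\pm=\frac{\pm ic_j-h_j}{q_j}\,e^{\pm iq_j}\,(1+o(1)).$$

Each nonzero term of (11) thus has the form $\gamma x^pe^{i\vartheta(x)}(1+o(1))$, with $\gamma\ne0$, an integer $p$, and its own phase $\vartheta$. Dividing by the largest power of $x$ leaves a nonempty sum

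$$\sum_a\gamma_ae^{i\vartheta_a(x)}\to0\qquad(x\to+\infty).$$

For a nonconstant real polynomial $\vartheta$, the mean of $e^{i\vartheta}$ over $[0,X]$ tends to zero as $X\to\infty$ (see the Appendix). The mean square of the last sum therefore tends to $\sum_a|\gamma_a|^2>0$. This is a contradiction.

### F. Counting Zeros and Poles

Keep $x_0$ and $J$, and let $\mu_j\ge0$ be the order of vanishing of $q_j$ at $x_0$.

By (4), $\mathcal V$ is spanned by the functions $\ell_j$, $\Lambda_jP$, $\Lambda_j\Upsilon$ and $\Lambda_jE_+$. By Section III-E, we can choose from these a basis that contains $\Lambda_j\Upsilon$ for every $j\in J$. Its Wronskian is a nonzero constant multiple of (9).

Take a path from the ray to $x_0$ that ends in a straight segment and avoids the zeros of $\prod_jq_j$, except possibly at its endpoint. By (7), $\Lambda_jE_+$ equals an entire function minus $i\ell_j\log q_j$. So the basis functions and the Wronskian identity continue analytically along the path.

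As $x\to x_0$, the derivatives of order at most $4N-1$ satisfy the following bounds.

- For $\Lambda_j\Upsilon$ with $j\in J$, they are $O(|x-x_0|^{(n+1)\mu_j+1-4N})$. This is because $\Upsilon$ and $\Upsilon'$ both vanish to order at least $n+1$ at $0$.
- For $\Lambda_jE_+$ with $j\in J$, they are $O(|x-x_0|^{1-4N})$, because the singularity is at worst logarithmic.
- For every other basis function they are bounded, because that function is holomorphic at $x_0$.

Since $\mu_j\ge1$ for $j\in J$, it follows that

$$\operatorname{ord}_{x_0}r\ \ge\ \sum_{j\in J}\big[(n+1)\mu_j+2-8N\big]\ \ge\ (n+3-8N)\sum_j\mu_j .$$

This also holds when $J$ is empty. Summing over $x_0\in\mathbb C$ gives

$$\deg r\ge(n+3-8N)D. \tag{12}$$

Combining (10), (12) and $D\le Nd$, we obtain

$$\deg S\ge nd-(8N-3)D-6N^2d-4Ns\ge(n-14N^2+3N)d-4Ns .$$

This proves Theorem 1. ∎

## IV. Independence Results

**Corollary 1.** *Let $M\ge7N^2$, and let $q_1,\dots,q_k$ be admissible with $k\le N$. Then*

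$$1,\ x_1,\dots,x_{N_I},\ \varphi(q_1),\dots,\varphi(q_k)$$

*are linearly independent. The same holds with $\varphi_e$ in place of $\varphi$.*

*Proof.* A nontrivial relation must involve some $q_j$. Discard those with coefficient zero, and let $d\ge1$ be the largest remaining degree. By Theorem 1 with $h_j=0$ and $s=0$, the terms $\varphi_e(q_j)$ sum to a polynomial of degree at least $3d$. All other terms have degree at most $d$. ∎

Some growth of $M$ with the number of neurons is necessary.

**Proposition 1.** *For every $M\ge1$, there are two reduced networks with one input and one hidden layer of width $M+1$ that have equal AMITE coefficients, but whose ReLU outputs differ by $|x|$ plus a constant.*

*Proof.* Consider the matrix $(j^a)$, where $1\le j\le M+1$ and $a\in\{1\}\cup\{2,4,\dots,2M\}$. By Descartes' rule of signs, all its minors are nonzero. By Cramer's rule, there are therefore nonzero numbers $c_j$ with

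$$\sum_jc_j\,j=1,\qquad\sum_jc_j\,j^{2m}=0\quad(1\le m\le M).$$

Put $\gamma=\varphi(0)\sum_jc_j$, and take the networks

$$-\gamma+\sum_jc_j\psi(jx),\qquad\gamma-\sum_jc_j\psi(-jx). \tag{13}$$

For $\psi=\varphi$, both equal $x/2$. For $\psi=\mathrm{relu}$, their difference is $|x|-2\gamma$. ∎

The two ReLU networks disagree on every interval, including intervals on which all neuron inputs stay in $(-V,V)$.

## V. Case Study: Exact Equivalence Testing of Deep FFNNs

### A. Definitions

A set $I$ of neurons in hidden layer $l$ is *balanced* if

$$W^{\{l\}}_{:,I}\,W^{\{l-1\}}_{I,:}=0 .$$

To *flip* a balanced set, add $W^{\{l\}}_{:,I}b_I^{\{l-1\}}$ to $b^{\{l\}}$, and then negate the incoming weights and biases of the neurons in $I$. By (2), this leaves $v^{\{l+1\}}$ unchanged for every rectifier. Flipping the same set twice restores the network.

A flip clearly preserves (R1) and (R2). It also preserves (R3), because equal or opposite rows of $W^{\{l\}}$ receive equal or opposite bias corrections, respectively. Permuting the neurons of a hidden layer likewise preserves the output and (R1)–(R3).

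### B. Reduced Networks

**Theorem 2.** *Let $\beta$ and $\tilde\beta$ be reduced FFNNs of width at most $N_H$ and of any depths. Let $M\ge63N_H^2$. The following are equivalent.*

1. *$\Psi(\beta)=\Psi(\tilde\beta)$.*
2. *$\tilde\beta$ is obtained from $\beta$ by permutations within hidden layers and flips of balanced sets.*
3. *The two networks compute the same function on $\mathbb R^{N_I}$ for every rectifier, and in particular for ReLU.*

*Proof.* Section V-A shows that statement 2 implies statement 3. Taking $\psi=\varphi$ shows that statement 3 implies statement 1. Now assume statement 1. Corollary 1 applies to admissible families with at most $3N_H$ members.

*Step 1: each layer is independent.* We claim that the neuron inputs of each hidden layer $l$ are admissible, and that $1$ and the entries of $z^{\{l\}}$ are linearly independent.

The independence holds for $l=0$. If it holds for $l-1$, then (R1) and (R3) make the inputs of layer $l$ admissible. Corollary 1 then gives the independence for $l$.

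*Step 2: different layers do not meet.* Let $\mathcal A_l$ be the span of $1$ and the entries of $z^{\{l\}}$, and define $\tilde{\mathcal A}_m$ in the same way for $\tilde\beta$. We claim that

$$\mathcal A_l\cap\tilde{\mathcal A}_m=\mathbb R\qquad(l\ne m). \tag{14}$$

We use induction on $\min(l,m)$. If this minimum is zero, the claim follows from Step 1 and Corollary 1. Otherwise, the neuron inputs of the two layers are nonconstant elements of $\mathcal A_{l-1}$ and $\tilde{\mathcal A}_{m-1}$. By induction, they together form an admissible family. Corollary 1 now gives (14).

This argument applies to any two reduced networks of width at most $N_H$, including two copies of the same network.

By (R2) and Step 1, some output coordinate is nonconstant. Hence (14) shows that $\beta$ and $\tilde\beta$ have the same depth $N_L$.

*Step 3: descent through the layers.* Suppose that $v^{\{l+1\}}=\tilde v^{\{l+1\}}$, as is true for $l=N_L$. Write $v_j$ and $\tilde v_j$ for the neuron inputs of layer $l$. Write $w_j$ and $\tilde w_j$ for the columns of $W^{\{l\}}$ and $\tilde W^{\{l\}}$.

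Permute the neurons so that $\tilde v_j=\pm v_j$ for $j\le p$, with no other coincidences up to sign. Let $I$ be the set of $j\le p$ for which the sign is negative. By (2), $\varphi(\tilde v_j)=\varphi(v_j)+\tilde v_j$ for $j\in I$. Therefore

$$
\begin{aligned}
0={}&\sum_{j\le p}(w_j-\tilde w_j)\varphi(v_j)+\sum_{j>p}w_j\varphi(v_j)-\sum_{j>p}\tilde w_j\varphi(\tilde v_j)\\
&-\tilde W^{\{l\}}_{:,I}\tilde W^{\{l-1\}}_{I,:}\,\tilde z^{\{l-1\}}
+\Big(b^{\{l\}}-\tilde b^{\{l\}}-\tilde W^{\{l\}}_{:,I}\tilde b^{\{l-1\}}_I\Big).
\end{aligned} \tag{15}
$$

If $l=1$, then $\tilde z^{\{0\}}=x$. If $l\ge2$, the entries of $\tilde z^{\{l-1\}}$ are values of $\varphi$ at nonconstant elements of $\tilde{\mathcal A}_{l-2}$. By (14), these arguments differ up to sign from every $v_j$ and every $\tilde v_j$.

In both cases, the arguments of $\varphi$ in (15) form an admissible family with at most $3N_H$ members. By Corollary 1, every coefficient in (15) vanishes.

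By (R2), neither layer then has a neuron with $j>p$. Moreover, $w_j=\tilde w_j$ for every $j$, and $I$ is balanced in $\tilde\beta$. After flipping $I$, we have

$$W^{\{l\}}=\tilde W^{\{l\}},\qquad b^{\{l\}}=\tilde b^{\{l\}},\qquad v^{\{l\}}=\tilde v^{\{l\}}.$$

Both networks are still reduced, and no parameter with a higher layer index has changed. We may therefore repeat the step with $l-1$. Finally, $v^{\{1\}}=\tilde v^{\{1\}}$ gives $W^{\{0\}}=\tilde W^{\{0\}}$ and $b^{\{0\}}=\tilde b^{\{0\}}$. ∎

Almost every choice of weights has no nonempty balanced set. For such a reduced network, the only ambiguity in Theorem 2 is the order of the neurons.

### C. Networks That Are Not Reduced

**Theorem 3.** *Let two FFNNs have at most $N$ hidden neurons in total. Suppose that, with activation $\varphi$, no hidden neuron has a constant input. If $M\ge7N^2$, the networks have equal AMITE coefficients if and only if they compute the same function for every rectifier.*

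*Proof.* One direction follows by taking $\psi=\varphi$. For the other, number the neurons of both networks so that each depends only on earlier ones. Let $v_j^\psi$ be the input of neuron $j$ under the rectifier $\psi$, and put $t_j^\psi=\psi_e(v_j^\psi)$.

Since $\psi(v)=v/2+\psi_e(v)$, the input $v_j^\psi$ is an affine form in $x,t_1^\psi,\dots,t^\psi_{j-1}$ whose coefficients do not depend on $\psi$. Each coordinate of the difference of the two outputs is such a form in $x$ and all the $t_j^\psi$.

It suffices to show that an affine form in $x,t_1^\psi,\dots,t_k^\psi$ that vanishes identically for $\psi=\varphi$ vanishes for every rectifier. We use induction on $k$. The case $k=0$ is immediate.

For $k\ge1$, group the indices $j\le k$ according to the relation $v_a^\varphi=\pm v_j^\varphi$. Each such equality involves only $x,t_1,\dots,t_{k-1}$, so it holds for every rectifier by induction. As $\psi_e$ is even, the functions $t_j^\psi$ agree within each group.

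By Corollary 1, the form has no constant term and no term in $x$, and its coefficients sum to zero on each group. Hence it vanishes for every rectifier. ∎

Constant neurons must be excluded. A neuron with input $0$ contributes $\varphi(0)\ne0$ to the expansion and nothing to the ReLU network.

The total number of neurons also cannot be replaced by the width in Theorem 3. By (2), two opposite neurons pass a signal through a layer unchanged. Use one such pair to carry $x$, one pair to carry a partial sum, and one neuron to compute the next term. This realizes both networks in (13) with width five and $M+1$ hidden layers. The carried partial sums are nonconstant, because the minors in Proposition 1 are nonzero.

### D. False Alarms

Soundness does not mean that every equivalent implementation passes the test. Multiply the incoming weights and bias of one neuron by $\lambda>0$, where $\lambda\ne1$, and divide its outgoing weights by $\lambda$. The ReLU output is unchanged.

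This operation changes the Frobenius norm of a weight matrix, whereas permutations and flips preserve it. If both networks are reduced and $M\ge63N_H^2$, Theorem 2 shows that their coefficients differ. For one hidden layer, normalization removes the difficulty.

**Corollary 2.** *Let $M\ge63N_H^2$. Consider two reduced networks with one hidden layer of width at most $N_H$, in which every incoming weight vector has unit length. Their AMITE coefficients agree if and only if their ReLU outputs agree on $\mathbb R^{N_I}$.*

*Proof.* One direction is Theorem 2. For the other, write the difference of the outputs as $A(x)+\sum_jc_j\psi_e(v_j)$. Here the $v_j$ are distinct up to sign, $A$ is affine, and neither $A$ nor the $c_j$ depend on $\psi$.

By the normalization, the hyperplanes $v_j=0$ are distinct. If the difference vanishes for $\psi_e(v)=|v|/2$, its differentiability across each hyperplane forces $c_j=0$. Then $A=0$, so the difference also vanishes for $\varphi$. ∎

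## VI. Case Study: Equivalence Testing with a Tolerance

A practical test accepts coefficients that are merely close. We show that small coefficient errors imply proportionally small output errors.

The comparison below uses a norm of the signed coefficients. The metric in [1] uses their magnitudes, and so cannot distinguish $y$ from $-y$.

**Theorem 4.** *Fix an architecture with $N_L$ hidden layers and width at most $N_H$, and let $M\ge9\max(N_L,7)N_H^2$.*

1. *The derivative of $\Psi$ is injective at every reduced network.*
2. *Let $\beta_O$ be a reduced network and $\mathcal K$ a compact set of reduced networks, all of this architecture. Let $X\subset\mathbb R^{N_I}$ be bounded. There is a constant $C$, depending on $M$, $V$, $\beta_O$, $\mathcal K$ and $X$, such that every $\beta\in\mathcal K$ satisfies*

$$\sup_{x\in X}\|y(\mathrm{relu},\beta,x)-y(\mathrm{relu},\beta_O,x)\|\le C\,\|\Psi(\beta)-\Psi(\beta_O)\| .$$

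*Proof.* Put $\kappa=14N_H^2-3N_H$. Since $n\ge18N_LN_H^2$, we have $n-N_L\kappa>4N_H+1$. Bernoulli's inequality then gives

$$(n-\kappa)^l\ge n^{l-1}(n-l\kappa)>(4N_H+1)\,n^{l-1}\qquad(1\le l\le N_L). \tag{16}$$

In a reduced network, the neuron inputs of each hidden layer are admissible, by Step 1 of Theorem 2. Those of layer $l$ have degree at least $(n-\kappa)^{l-1}$. This is clear for $l=1$. For the inductive step, consider a neuron of the next layer, and let $d$ be the largest input degree among the neurons connected to it by nonzero weights. By Theorem 1, their even parts contribute degree at least $(n-\kappa)d>d$. Their linear parts contribute degree at most $d$.

Let a dot denote differentiation in a direction $\dot\beta$. The entries of $v^{\{l\}}$ have degree at most $n^{l-1}$ for all parameter values, so the entries of $\dot v^{\{l\}}$ do as well.

Suppose that $\dot v^{\{l+1\}}=0$. With the layer index $l$ omitted, row $a$ of this equation reads

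$$\sum_j\big[\dot W_{aj}\varphi_e(v_j)+W_{aj}\dot v_j\,\varphi_e'(v_j)\big]
=-\dot b_a-\frac12\sum_j\big(\dot W_{aj}v_j+W_{aj}\dot v_j\big).$$

The right side has degree at most $n^{l-1}$. If some pair $(\dot W_{aj},W_{aj}\dot v_j)$ were nonzero, we could apply Theorem 1 to the nonzero pairs with $s=n^{l-1}$. The left side would then have degree at least $(n-\kappa)^l-4N_Hn^{l-1}$, which exceeds $n^{l-1}$ by (16).

So all these pairs vanish. Hence $\dot W^{\{l\}}=0$, and (R2) gives $\dot v^{\{l\}}=0$. The equation then gives $\dot b^{\{l\}}=0$. Descending from $l=N_L$, we reach $\dot v^{\{1\}}=0$, and so $\dot\beta=0$. This proves statement 1.

Let $\mathcal F$ be the set of reduced networks with coefficients $\Psi(\beta_O)$. The proof of Theorem 2 reaches each of them by a bounded number of permutations and flips. So $\mathcal F$ is finite, and all its members have the same ReLU output as $\beta_O$.

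By statement 1, there is a constant $C_1$ such that

$$\operatorname{dist}(\beta,\mathcal F)\le C_1\|\Psi(\beta)-\Psi(\beta_O)\|$$

in an open neighborhood of $\mathcal F$. On the rest of $\mathcal K$, the norm on the right is bounded away from zero by compactness. After increasing $C_1$, the inequality therefore holds on all of $\mathcal K$.

Finally, the ReLU output is Lipschitz in the parameters on bounded sets, uniformly for $x\in X$. This proves statement 2. ∎

The bound has no additive term for the approximation error of AMITE, and the neuron inputs need not stay in $(-V,V)$. The proof gives no numerical value for $C$.

## VII. Related Work

The closest earlier results are the Newman–Slater theorem [2] and its analogues for generic polynomials [6], [7]. The passage from linear independence to identifiability, one layer at a time, follows the pattern of [3] and [6]. Here it must also handle biases and the linear part of a rectifier. Polynomial residual networks are treated in [8].

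Comparing the zeros of a Wronskian with its degree is a classical method for vanishing sums of polynomials; see Brownawell and Masser [9]. Adjoining the other solutions of a differential equation before counting is familiar from multiplicity estimates in transcendence theory, such as those of Bertrand and Beukers [10]. Section III combines these two ideas. The additional observation is that the AMITE polynomial and its error terms lie in a space whose dimension does not grow with $M$.

For the hyperbolic tangent itself, identifiability is due to Sussmann [11], Fefferman [12], and Vlačić and Bölcskei [13]. Sign flips of the kind used in Section V are known symmetries of ReLU networks [14]. Deep ReLU networks have further symmetries beyond these and rescaling [15]. Under the hypotheses of Theorem 2, only permutations and balanced flips survive the expansion.

The rank of the parameter map is studied for monomial networks in [16]. Grohs and Trödler [17] prove full rank and stability results for tanh networks, which parallel Theorem 4.

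## VIII. Conclusion

The AMITE expansion of ReLU becomes an exact certificate of equivalence at a finite order. For reduced networks of width at most $N_H$ and any depth, an order $M\ge63N_H^2$ determines all parameters up to permutations and balanced flips. If $M$ also grows linearly with depth, the certificate is Lipschitz stable on compact sets of reduced networks.

No order below $N_H$ suffices, and the gap between linear and quadratic growth remains open. The results concern the exact coefficients in (1), not their floating-point roundings. They also do not cover the AMITE expansion of tanh, because the proof depends on the differential equation (5) for the ReLU tail.

## Appendix

**The tails.** Substituting $t=\xi v$ gives

$$E_\pm(v)=v\int_v^\infty e^{\pm it}t^{-2}\,dt,$$

and differentiating this gives (5). Two integrations by parts in $\xi$ give the first estimate in (6). The second then follows from (5).

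Differentiating (5) gives $E_\pm''(v)=\mp ie^{\pm iv}/v$. Hence each derivative of $E_\pm$ is bounded as $v\to+\infty$.

One integration by parts in $t$ gives

$$E_\pm(v)=\cos v+v\,\mathrm{Si}(v)-\frac\pi2v\ \pm\ i\big(\sin v-v\,\mathrm{Ci}(v)\big).$$

Both $\mathrm{Si}(v)$ and $\mathrm{Ci}(v)-\log v$ are entire, which proves (7).

**The remainder.** Adding the two power series gives

$$\cos v+v\,\mathrm{Si}(v)=\sum_{m=0}^\infty\frac{(-1)^{m+1}v^{2m}}{(2m)!\,(2m-1)}.$$

The terms with $m\le M$ sum to $P$. Defining $\Upsilon$ as the sum of the remaining terms proves (4).

**Oscillatory means.** Let $\vartheta$ be a nonconstant real polynomial. For large $a$, the function $1/\vartheta'$ is bounded and monotone on $[a,\infty)$. Integration by parts shows that $\int_a^Xe^{i\vartheta(x)}dx$ is bounded in $X$. So the mean of $e^{i\vartheta}$ over $[0,X]$ tends to zero.

**Multiplicity of zeros.** Up to scaling, $\varphi$ is $g(v)=\pi v/2+P(v)$. The polynomial $T=g-vg'$ is the Taylor polynomial of $\cos v$ of degree $n$, so $T''+T=(-1)^Mv^n/n!$. A zero of $g$ of multiplicity at least four would be a zero of $T''+T$, and would therefore lie at the origin. But $g(0)=1$.
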